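\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Worst-case Efficiency of Greedy Safe Exit Controllers\\ for Stochastic Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xue proposed to drive a stochastic system out of a safe but uncomfortable set $\{g<1\}$ by solving a small optimization problem at each state. We determine how much this method can lose against the best nonanticipative controller. The system is a fully actuated integrator in dimension $n\ge2$ with isotropic noise and a Euclidean input bound, and $g$ is a $C^2$ convex function with a unique minimizer. Here the method leads to the greedy feedback that pushes along $\nabla g$. The probability of missing a deadline decays exponentially with the deadline. We call the ratio of the greedy exponent to the optimal one, in the small-noise limit, the efficiency. For quadratic $g$, the worst-case efficiency is exactly $\eta_n$, where $\eta_1=1$ and $\eta_{n+1}=\eta_n-\eta_n^2/4$. Thus it is $3/4$ in the plane, $39/64$ in space, and asymptotic to $4/n$. The same constant gives an explicit finite-horizon bound on the exit probability. For general convex $g$, the worst-case efficiency is positive in every dimension and is $e^{-\Theta(n)}$, even when the set to be left is a ball. Up to a factor of two, the guarantees hold at every noise level.
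\end{abstract}

\section{Introduction}
\label{sec:intro}

Barrier functions turn probabilistic questions about stochastic differential equations (SDEs) into pointwise inequalities on the infinitesimal generator \cite{prajna}. For control-affine systems these inequalities are affine in the input, so a controller can be computed online from a small convex program \cite{ames,wang}. Pointwise designs of this kind can be optimal for some cost \cite{freeman}, but that says little about the objective for which they are used.

Xue \cite{xue} applied this approach to a system that must leave a safe but uncomfortable set $\cC=\{g<1\}$ before a deadline $T$. That paper bounds the exit probability from below under the condition $\cL_{g,u}\ge ag-b$, and selects $u$, $a$ and $b$ online. Later work gave more general certificates \cite{framework,refined} and converse theorems \cite{converse1,converse2}. These results concern the verification of a given closed loop. No certificate can exceed the true exit probability of the controller, and they leave open how this probability compares with the best one.

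For long deadlines, the comparison is between principal eigenvalues. Hamel, Nadirashvili and Russ \cite{hnr} characterized the bounded drift that maximizes the principal eigenvalue of a domain, and showed that on a ball it is radial. The opposite problem of minimizing the exit rate is treated in \cite{ab}. For a fixed smooth drift, Wentzell \cite{wentzell} expressed the small-noise eigenvalue as a minimal average action. We know of no earlier worst-case comparison between the online controller and the optimal one.

The closest deterministic results bound the length of gradient trajectories of convex functions. Using mean width, Manselli and Pucci \cite{mp} showed that the length is at most $e^{O(n\log n)}$ times the diameter. See also \cite{dddl}, and \cite{ddd} for curves that obey a uniformly relaxed condition. For quadratic functions, bounds of order $\sqrt n$ and examples with geometrically spaced eigenvalues appear in \cite{gbr}. We also recall informal announcements, associated with Angel, Bubeck, Merch\'an and Nazarov, of upper and lower bounds exponential in $n$. We have no published source for these and do not use them, and we claim no priority for statements about exact trajectories. Such statements do not suffice here. Noise can move the state in any direction for a small fraction of the time, and can thereby close a trajectory into a loop.

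This paper considers Problem II of \cite{xue} for a fully actuated integrator with isotropic noise, a Euclidean input bound, and a $C^2$ convex function $g$ with a unique minimizer. The efficiency $\eta(g)$ is the fraction of the optimal exit rate that the online controller retains as the noise vanishes. Our contributions are the following.
\begin{enumerate}
\item The efficiency is $1-\rho(g)^2$, where $\rho(g)$ is the largest circulation per unit length of $\nabla g/|\nabla g|$. This is a form of Wentzell's formula. Convexity turns it into a guarantee at every noise level (Theorem \ref{thm:rate}).
\item Over quadratic functions, the class used for Problem II in the example of \cite{xue}, the infimum of $\eta(g)$ is exactly $\eta_n\sim4/n$. We obtain an explicit finite-horizon bound in which this constant cannot be increased (Theorem \ref{thm:quad}).
\item Over convex functions, the infimum is $e^{-\Theta(n)}$ (Theorem \ref{thm:convex}). The lower bound rests on a length estimate for curves that follow the gradient only on average. We do not determine the base of the exponential.
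\end{enumerate}
A constant input has efficiency one. The loss is therefore caused by the online rule, and no sharper analysis of that rule can remove it.

Section \ref{sec:pre} formulates the problem, and Section \ref{sec:main} proves the three theorems. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\R^n$, and $e_1,\dots,e_n$ for the standard basis. A curve is a Lipschitz map $\gamma:[0,\ell]\to\R^n$ with $\ell>0$ and $|\dot\gamma|=1$ almost everywhere. A loop is a curve with $\gamma(0)=\gamma(\ell)$.

\section{Preliminaries}
\label{sec:pre}

This section describes the system, identifies the online controller, and defines its efficiency.

Let $n\ge2$ and $k>0$, let $W$ be a standard Wiener process in $\R^n$, and consider
\begin{equation}\label{eq:sde}
dX_t=u_t\,dt+\sqrt2\,dW_t,\qquad X_0=x_0,\qquad u_t\in\cU=2kB .
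\end{equation}
After a change of time scale, $k\to\infty$ is the limit of vanishing noise with a fixed input bound. The generator is $\cL_{v,u}=\Delta v+u\cdot\nabla v$.

Let $\cG_n$ be the class of convex functions $g\in C^2(\R^n)$ that have a unique minimizer $x_*$, with $g(x_*)=0$. The uncomfortable set $\cC=\{g<1\}$ is then a bounded convex $C^2$ domain. In Problem II of \cite{xue} its closure lies in the safe set, so every exit is safe. For $x_0\in\cC$, let $\tau$ be the first exit time from $\cC$, and put $\PP_T=\PP(\tau\le T)$. Define
\[
\nu(x)=\nabla g(x)/|\nabla g(x)|\quad(x\ne x_*),\qquad \nu(x_*)=0 .
\]

Given $w,\delta>0$, the method of \cite{xue} solves the following program at the current state $x$:
\begin{equation}\label{eq:lp}
\max_{u\in\cU,\ a,b\in[-\delta,\delta]}\ a-wb\qquad\text{s.t.}\qquad \cL_{g,u}(x)\ge ag(x)-b,\quad a>b .
\end{equation}
The program is linear when $\cU$ is a polytope, a case to which we return in Remark \ref{rem:poly}.

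\begin{lemma}\label{lem:lp}
Let $x\in\cC\setminus\{x_*\}$. Replacing $u$ by $2k\nu(x)$ preserves feasibility and the objective in \eqref{eq:lp}. If $\delta>\max_{\overline\cC}(\Delta g+2k|\nabla g|)$, then every maximizer has $u=2k\nu(x)$. The same holds with $a\ge b$ in place of $a>b$, and in that case a maximizer exists.
\end{lemma}
\begin{proof}
The input $2k\nu(x)$ is the unique maximizer of $\cL_{g,u}(x)$. Substituting it for any other feasible input makes the first constraint strict. We can then increase $a$ or decrease $b$, unless $(a,b)=(\delta,-\delta)$. That pair requires $\cL_{g,u}(x)\ge\delta$, which the assumption excludes. With $a\ge b$, the feasible set is compact and contains $(2k\nu(x),0,0)$.
\end{proof}

We call $u=2k\nu$ the \emph{greedy controller}. It is locally Lipschitz away from $x_*$. Like every bounded Borel feedback, it gives \eqref{eq:sde} a unique strong solution \cite{veret}.

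We use the following standard facts \cite{bnv}. For a bounded Borel feedback $u$, there are $\lambda>0$ and a function $\phi$, belonging to $W^{2,p}(\cC)$ for all $p<\infty$, such that
\begin{equation}\label{eq:eig}
-\cL_{\phi,u}=\lambda\phi\ \text{ and }\ \phi>0\ \text{ in }\cC,\qquad \phi=0\ \text{ on }\partial\cC,\qquad\max\phi=1 .
\end{equation}
For $0<\lambda'<\lambda$, the equation $-\cL_{v,u}=\lambda'v$ with boundary value $1$ has a solution $v\ge1$ of the same regularity. The It\^o--Krylov formula \cite{krylov} gives
\[
\phi(x_0)e^{-\lambda T}\le1-\PP_T\le v(x_0)e^{-\lambda'T}.
\]
Hence $1-\PP_T=e^{-\lambda T+o(T)}$ for every $x_0\in\cC$, and we call $\lambda$ the \emph{exit rate} of $u$. Let $(\lambda_0,\phi_0)$ be the eigenpair for $u=0$.

\begin{definition}[Efficiency]
Let $\lambda_k$ be the exit rate of the greedy controller, and let
\[
\Lambda_k=\limsup_{T\to\infty}\Big(-\frac1T\log\inf_u\PP(\tau>T)\Big),
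\]
where the infimum is over all progressively measurable inputs with values in $\cU$. The efficiency is $\eta(g)=\lim_{k\to\infty}\lambda_k/\Lambda_k$.
\end{definition}

We show below that the limit exists and does not depend on $x_0$. For long deadlines and small noise, the greedy failure probability is, on the logarithmic scale, the optimal one raised to the power $\eta(g)$. Our problem is to find how small $\eta(g)$ can be.

\section{Efficiency of the Greedy Controller}
\label{sec:main}

Subsection \ref{sec:circ} reduces the efficiency to a geometric quantity. Subsection \ref{sec:quad} computes its worst case for quadratic functions, and Subsection \ref{sec:convex} treats convex functions.

\subsection{Exit Rates and Circulation}
\label{sec:circ}

Define
\begin{equation}\label{eq:rho}
\rho(g)=\sup_\gamma\ \frac1\ell\int_0^\ell\nu(\gamma(s))\cdot\dot\gamma(s)\,ds ,
\end{equation}
where $\gamma$ ranges over the loops in $\cC\setminus\{x_*\}$. Loops can be reversed, so $0\le\rho(g)\le1$. All our upper bounds on exit rates come from the next lemma.

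\begin{lemma}\label{lem:stay}
Let $D$ be a bounded $C^2$ domain, and let $(\lambda_D,\phi_D)$ be the principal Dirichlet eigenpair of $-\Delta$ on $D$, with $\max\phi_D=1$. Let $dY_t=\beta_t\,dt+\sqrt2\,dW_t$ start at $y\in D$ and have exit time $\tau_D$. Suppose that $|\beta_t|\le2\mu(t)$ for $t<\tau_D$, where $\mu$ is bounded, measurable and deterministic. Then for every $q>1$,
\[
\PP(\tau_D>T)\ge\phi_D(y)^q e^{-H(T)},\qquad H(t)=q\lambda_Dt+\frac q{q-1}\int_0^t\mu(s)^2ds .
\]
\end{lemma}
\begin{proof}
Put $f=\phi_D^q$ and $z=|\nabla\phi_D|/\phi_D$. In $D$,
\[
\Delta f+\beta_t\cdot\nabla f\ge f\,\big[-q\lambda_D+q(q-1)z^2-2q\mu z\big]\ge-f\,\Big[q\lambda_D+\frac q{q-1}\mu^2\Big].
\]
So $e^{H(t)}f(Y_t)$, stopped at $\tau_D$, is a bounded submartingale on $[0,T]$. It vanishes at $\tau_D$, and $f\le1$. Taking expectations proves the claim.
\end{proof}

The potential in the next proof comes from the duality for Ma\~n\'e's critical value \cite{cipp}. We use it as an exponential weight in the manner of Agmon \cite{agmon}.

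\begin{theorem}\label{thm:rate}
For every $g\in\cG_n$, the efficiency exists and $\eta(g)=1-\rho(g)^2$. Moreover, for every $k>0$,
\begin{equation}\label{eq:allk}
\lambda_k\ge\lambda_0+\eta(g)k^2,\qquad
\lambda_0+k^2\le\Lambda_k\le(\sqrt{\lambda_0}+k)^2,\qquad
\frac{\lambda_k}{\Lambda_k}\ge\frac{\eta(g)}{1+\eta(g)} .
\end{equation}
\end{theorem}
\begin{proof}
Write $\rho=\rho(g)$.

1) \emph{The optimal rate.} The constant input $2ke_1$ has eigenfunction $e^{-kx_1}\phi_0$ and exit rate $\lambda_0+k^2$. Lemma \ref{lem:stay} with $D=\cC$, $\mu=k$ and $q=1+k/\sqrt{\lambda_0}$ gives $\Lambda_k\le(\sqrt{\lambda_0}+k)^2$. In particular, $\Lambda_k/k^2\to1$.

2) \emph{A lower bound on $\lambda_k$.} Fix a base point in the connected set $\cC\setminus\{x_*\}$. Let $V(x)$ be the supremum of $\int(\nu\cdot\dot\gamma-\rho)\,ds$ over curves in this set from the base point to $x$. Appending a fixed return path and using \eqref{eq:rho} shows that $V(x)$ is finite. If the segment $[x,y]$ avoids $x_*$, appending it in either direction gives
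\[
\Big|V(y)-V(x)-\int_{[x,y]}\nu\cdot d\gamma\Big|\le\rho\,|y-x| .
\]
Thus $V$ extends to a Lipschitz function on $\overline\cC$, and $|\nabla V-\nu|\le\rho$ almost everywhere.

Let $\phi$ solve \eqref{eq:eig} for the greedy controller, and put $\psi=e^{kV}\phi$. Multiply the equation by $e^{2kV}\phi$ and integrate over $\cC$. This gives
\[
\lambda_k\int\psi^2=\int|\nabla\psi|^2+k^2\int\big(1-|\nu-\nabla V|^2\big)\psi^2-k\int\nu\cdot\nabla(\psi^2).
\]
The $C^1$ fields $\nu_\varepsilon=\nabla g/\sqrt{\varepsilon+|\nabla g|^2}$ converge boundedly to $\nu$. By convexity,
\[
\operatorname{div}\nu_\varepsilon=\frac{\Delta g-\nu_\varepsilon^\top(\nabla^2g)\,\nu_\varepsilon}{\sqrt{\varepsilon+|\nabla g|^2}}\ge0 .
\]
Hence $\int\nu\cdot\nabla(\psi^2)\le0$. Since $\int|\nabla\psi|^2\ge\lambda_0\int\psi^2$, we obtain $\lambda_k\ge\lambda_0+(1-\rho^2)k^2$.

3) \emph{An upper bound on $\lambda_k$.} Take a loop $\gamma$ whose average in \eqref{eq:rho} is $r\ge0$, and extend it periodically. Let $\varepsilon$ be smaller than its distance to $\partial\cC\cup\{x_*\}$, and put
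\[
\mu_\varepsilon(s)=\max_{|y|\le\varepsilon}|\nu(\gamma(s)+y)-r\dot\gamma(s)| .
\]
Start the greedy closed loop at $\gamma(0)$. Apply Lemma \ref{lem:stay} to $Y_t=X_t-\gamma(2krt)$, with $D=\{|y|<\varepsilon\}$ and $\mu(t)=k\mu_\varepsilon(2krt)$. As long as $Y$ stays in $D$, the state stays in $\cC$. Therefore
\[
\lambda_k\le q\lambda_D+\frac q{q-1}\,\frac{k^2}\ell\int_0^\ell\mu_\varepsilon^2\,ds .
\]
This includes the case $r=0$, in which $\mu_\varepsilon\equiv1$. Divide by $k^2$, and let $k\to\infty$, $q\to\infty$ and $\varepsilon\to0$ in this order. We get
\[
\limsup_{k\to\infty}\frac{\lambda_k}{k^2}\le\frac1\ell\int_0^\ell|\nu(\gamma)-r\dot\gamma|^2ds=1-r^2 .
\]
Letting $r\to\rho$ and using 1) and 2) proves that $\eta(g)=1-\rho^2$.

The last claim in \eqref{eq:allk} follows from $\eta\,(\sqrt{\lambda_0}+k)^2\le(1+\eta)(\lambda_0+\eta k^2)$, whose two sides differ by $(\sqrt{\lambda_0}-\eta k)^2$.
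\end{proof}

\begin{remark}\label{rem:poly}
The upper bound persists for polytopes close to the ball. Suppose that $2k(1-\kappa)B\subseteq\cU\subseteq2kB$ with $0<\kappa<1$. Every maximizer of $u\cdot\nu$ over $\cU$ is within $2k\sqrt{2\kappa}$ of $2k\nu$. For any Borel choice of maximizers, steps 1) and 3) then give
\[
\limsup_{k\to\infty}\lambda_k/\Lambda_k\le\big(\sqrt{\eta(g)}+\sqrt{2\kappa}\big)^2/(1-\kappa)^2 .
\]
So the losses found below also occur, up to an arbitrarily small error, when \eqref{eq:lp} is a linear program.
\end{remark}

\subsection{The Exact Worst Case for Quadratic Functions}
\label{sec:quad}

Define
\[
\eta_0=2,\qquad\eta_{j+1}=\eta_j-\eta_j^2/4 .
\]
Then $\eta_1=1$ and $1/\eta_{j+1}=1/\eta_j+1/(4-\eta_j)$. It follows that $3/(n+2)\le\eta_n\le4/(n+3)$ for $n\ge1$, and that $n\eta_n\to4$. For fixed $n$, put $c_i=\eta_{n-i}/2$ for $0\le i\le n$. Since $2c_i-2c_{i-1}=c_i^2$,
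\begin{equation}\label{eq:c}
0<c_1<\dots<c_n=1,\qquad 2c_i=\eta_n+\sum_{j=1}^ic_j^2 .
\end{equation}

We first approximate $\nu$ by the gradient of a convex function.

\begin{lemma}\label{lem:V}
Let $g(x)=\sum_i\alpha_ix_i^2$ with $0<\alpha_1\le\dots\le\alpha_n$, and put $\alpha_{n+1}=\infty$. The convex function
\[
V(x)=\sum_{i=1}^nc_i\Big(\frac1{\alpha_i}-\frac1{\alpha_{i+1}}\Big)\Big(\sum_{j\le i}\alpha_j^2x_j^2\Big)^{1/2}
\]
satisfies $|\nu-\nabla V|^2\le1-\eta_n$ wherever $x_1\ne0$.
\end{lemma}
\begin{proof}
Fix such an $x$, and put $N_i=(\nu_1^2+\dots+\nu_i^2)^{1/2}>0$. Form a random set $J\subseteq\{1,\dots,n\}$ by including each $i$ independently with probability $1-\alpha_i/\alpha_{i+1}$. Then $n\in J$. Let $I(j)$ be the least element of $J$ that is at least $j$. For $i\ge j$,
\[
\PP(I(j)=i)=\alpha_j\Big(\frac1{\alpha_i}-\frac1{\alpha_{i+1}}\Big),
\qquad\text{so}\qquad
\partial_jV=\nu_j\,\EE\Big[\frac{c_{I(j)}}{N_{I(j)}}\Big].
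\]
By Jensen's inequality, it suffices to prove for each outcome $J=\{i_1<\dots<i_m\}$ that
\[
\Sigma:=\sum_j\nu_j^2\Big(1-\frac{c_{I(j)}}{N_{I(j)}}\Big)^2\le1-\eta_n .
\]
Put $d_l=c_{i_l}$, $M_l=N_{i_l}$, $M_0=0$ and $y_l=1-M_{l-1}^2/M_l^2\in[0,1]$. Since $M_m=1$, grouping the terms by the value of $I(j)$ gives
\begin{equation}\label{eq:Sigma}
\Sigma=\sum_ly_l(M_l-d_l)^2=1-\sum_l2d_l\,y_lM_l+\sum_ly_ld_l^2 .
\end{equation}
We have $y_lM_l\ge M_l-M_{l-1}$. Hence
\[
\sum_ly_lM_l\ge1,\qquad\sum_{l\ge h}y_lM_l\ge y_hM_h+1-M_h\ge y_h .
\]
By \eqref{eq:c}, $2d_l\ge\eta_n+\sum_{h\le l}d_h^2$. Therefore
\[
\sum_l2d_l\,y_lM_l\ge\eta_n\sum_ly_lM_l+\sum_hd_h^2\sum_{l\ge h}y_lM_l\ge\eta_n+\sum_hy_hd_h^2 .
\]
Substituting this in \eqref{eq:Sigma} completes the proof.
\end{proof}

\begin{theorem}\label{thm:quad}
Let $n\ge2$ and $g(x)=x^\top Ax$, with $A$ symmetric and positive definite.
\begin{enumerate}
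\item We have $\eta(g)\ge\eta_n$. For all $k,T>0$ and $x_0\in\cC$, the greedy controller satisfies
\begin{equation}\label{eq:finite}
\PP_T\ge1-\exp\big(k\diam\cC-\eta_nk^2T\big).
\end{equation}
\item If $A=\operatorname{diag}(R,R^2,\dots,R^n)$, then $\eta(g)\to\eta_n$ as $R\to\infty$.
\end{enumerate}
Consequently, $\inf_A\eta(g)=\eta_n$, and the infimum of $\lambda_k/\Lambda_k$ over all $A$ and $k$ lies in $[\eta_n/(1+\eta_n),\,\eta_n]$. The constant $\eta_n$ in \eqref{eq:finite} cannot be increased, even if $k\diam\cC$ is replaced by an arbitrary quantity independent of $T$.
\end{theorem}
\begin{proof}
1) Rotate coordinates so that Lemma \ref{lem:V} applies. If a loop meets $\{x_1=0\}$ only at a null set of times, then
\[
\int_0^\ell\nu\cdot\dot\gamma\,ds=\int_0^\ell(\nu-\nabla V)\cdot\dot\gamma\,ds\le\ell\sqrt{1-\eta_n}.
\]
Every loop has arbitrarily small translates with this property, and $\nu$ is continuous away from $0$. So $\rho(g)^2\le1-\eta_n$, and Theorem \ref{thm:rate} gives $\eta(g)\ge\eta_n$.

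For \eqref{eq:finite}, note that $|\nabla V|\le2$ and $V(0)=0$, so $0\le V\le\diam\cC$ on $\cC$. By Girsanov's theorem, $X$ spends zero time in $\{x_1=0\}$. Apply It\^o's formula to mollifications of $V$, discard their nonnegative Laplacians, and pass to the limit. This gives
\[
V(X_T)-V(x_0)\ge2k\int_0^T\nu\cdot\nabla V\,dt+\sqrt2\int_0^T\nabla V\cdot dW_t .
\]
Lemma \ref{lem:V} says that $2\nu\cdot\nabla V\ge\eta_n+|\nabla V|^2$. On the event $\{\tau>T\}$ we therefore have
\[
\exp\Big(-\sqrt2\,k\int_0^T\nabla V\cdot dW_t-k^2\int_0^T|\nabla V|^2dt\Big)\ge\exp\big(\eta_nk^2T-k\diam\cC\big).
\]
The left side has expectation one, so Markov's inequality yields \eqref{eq:finite}.

2) For $1\le i\le n$, put
\[
v_i=e_i-\sum_{j=1}^ic_je_j,\qquad t_i=c_i\prod_{j=1}^{i-1}(1-c_j).
\]
By \eqref{eq:c}, $|v_i|^2=1-\eta_n$. Since $c_n=1$, we have $\sum_{i\ge j}t_i=\prod_{h=1}^{j-1}(1-c_h)$. Hence $\sum_it_i=1$ and $\sum_it_iv_i=0$. The polygon that starts at $e_1$ and has successive edges $t_1v_1,\dots,t_nv_n$ is thus a loop of length $\sqrt{1-\eta_n}$. It avoids the origin, because $x_1\ge1$ on it.

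In the interior of edge $i<n$, the last nonzero coordinate is $x_i$, and it is positive. So $\nu\to e_i$ there as $R\to\infty$. The last edge lies in $\{x_n=0\}$. Bend it by moving its midpoint by $\varepsilon e_n$, which adds at most $2\varepsilon$ to the length. In the interior of the bent edge $\nu\to e_n$, so its contribution to the circulation tends to zero. Put $c=(c_1,\dots,c_n)$, and note that $v_n\cdot e_n=0$. By dominated convergence, the circulation of the loop tends to
\[
\sum_{i=1}^nt_i\,v_i\cdot e_i=\sum_{i=1}^nt_i\big(|v_i|^2+v_i\cdot c\big)=1-\eta_n .
\]
The field $\nu$ is invariant under dilations, so for each $R$ the loop can be scaled into $\cC$ without changing its average. Letting $\varepsilon\to0$ gives $\liminf_{R\to\infty}\rho(g)\ge\sqrt{1-\eta_n}$. Together with 1), this proves 2).

The remaining statements follow from \eqref{eq:allk}, from $\lambda_k/k^2\to\eta(g)$, and from $1-\PP_T=e^{-\lambda_kT+o(T)}$.
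\end{proof}

\subsection{The Worst Case for Convex Functions}
\label{sec:convex}

We use two published results. Milman and Pajor \cite{milmanpajor} proved that a convex body $K\subset\R^n$ with centroid $z$ satisfies
\[
\vol\big((K-z)\cap(z-K)\big)\ge2^{-n}\vol K .
\]
Bourgain and Milman \cite{bm} proved that there is an absolute constant $\kappa_0>0$ such that every origin-symmetric convex body $Z$ and its polar $Z^\circ$ satisfy
\[
\vol Z\,\vol Z^\circ\ge\kappa_0^n(\vol B)^2 .
\]

\begin{lemma}\label{lem:cone}
Let $\mathcal A$ be a set of unit vectors whose pairwise inner products are at least $-1/(4n)$. Then
\[
\vol\{\theta\in B:\theta\cdot f\ge0\text{ for all }f\in\mathcal A\}\ge p_n\vol B,\qquad p_n=(\kappa_0/288)^n .
\]
\end{lemma}
\begin{proof}
We may assume that $\mathcal A$ is nonempty. Enlarge it to a small neighborhood in the sphere on which inner products are at least $-1/(3n)$. By Carath\'eodory's theorem, every element of the convex cone it generates has the form $y=\sum_{i=1}^ns_if_i$, with $s_i\ge0$ and $f_i\in\mathcal A$. With $s=\sum_is_i$, we have $|y|^2\ge s^2/n-s^2/(3n)=2s^2/(3n)$. Two such elements satisfy $y\cdot y'\ge-ss'/(3n)$. On the closure $P$ of the cone, it follows that
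\begin{equation}\label{eq:angle}
y\cdot y'\ge-\tfrac12|y||y'| .
\end{equation}
Thus $P$ has interior points and contains no line, so its dual cone $P^*$ has interior points.

The function $\xi\mapsto\int_Pe^{-\xi\cdot y}dy$ is smooth in the interior of $P^*$. By Fatou's lemma it tends to infinity at the boundary. Let $\xi$ minimize it among unit vectors, and let $z$ be the centroid of $K=\{y\in P:\xi\cdot y\le1\}$. By the Lagrange condition, the vector
\[
\int_Py\,e^{-\xi\cdot y}dy=(n+1)!\int_Ky\,dy
\]
is parallel to $\xi$. Hence $|z|=\xi\cdot z\le1$.

Let $Q=(K-z)\cap(z-K)$. For $y\in Q$, applying \eqref{eq:angle} to $z\pm y$ gives $|z|^2-|y|^2\ge-\frac12(|z|^2+|y|^2)$. So $Q\subseteq2B$. Take a maximal family of translates $x_i+Q$ with $x_i\in K$ and disjoint interiors. They lie in $2K-z$, so by the Milman--Pajor inequality there are at most $4^n$ of them. By maximality, the sets $x_i+2Q\subseteq x_i+4B$ cover $K$. The symmetric body $Z=K-K+B$ is therefore covered by $16^n$ balls of radius $9$. The Bourgain--Milman inequality gives $\vol Z^\circ\ge(\kappa_0/144)^n\vol B$.

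Finally, $Z$ contains $B$ and $-K$. Every $\zeta\in Z^\circ$ thus has $|\zeta|\le1$ and $\zeta\cdot y\ge-\xi\cdot y$ for all $y\in P$. So $(\xi+Z^\circ)/2\subseteq P^*\cap B$, which proves the lemma.
\end{proof}

The next lemma bounds the length of an arbitrary curve. We follow the mean-width argument of \cite{mp}, but penalize each past point by the deviation from $\nu$ accumulated since it was visited.

\begin{lemma}\label{lem:length}
There is an absolute constant $C_1\ge1$ such that, for every $g\in\cG_n$ and every curve $\gamma:[0,\ell]\to\R^n\setminus\{x_*\}$,
\[
\ell\le C_1^n\Big(|\gamma(\ell)-\gamma(0)|+\int_0^\ell|\dot\gamma-\nu(\gamma)|\,ds\Big).
\]
\end{lemma}
\begin{proof}
Write $d(r,t)=|\gamma(t)-\gamma(r)|$ and $E(r,t)=\int_r^t|\dot\gamma-\nu(\gamma)|\,ds$.

1) \emph{Distances from a lowest point.} Let $\sigma$ minimize $g\circ\gamma$ on an interval $[r,t]$. By convexity, $\nu(\gamma(s))\cdot(\gamma(s)-\gamma(\sigma))\ge0$ on that interval. The derivative of $s\mapsto d(\sigma,s)$ is therefore at least $-|\dot\gamma-\nu(\gamma)|$ almost everywhere on it. Integrating over $[r,\sigma]$ and over $[s,t]$ gives
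\begin{equation}\label{eq:low}
d(\sigma,r)\le E(r,t),\qquad d(\sigma,s)\le d(\sigma,t)+E(s,t)\quad(r\le s\le t).
\end{equation}
For $[r,t]=[0,\ell]$, the triangle inequality now yields
\begin{equation}\label{eq:radius}
\max_sd(0,s)\le d(0,\ell)+3E(0,\ell).
\end{equation}

2) \emph{Directions from the past.} Fix $t>0$. Call $r<t$ \emph{relevant} if $12nE(r,t)<d(r,t)$. Whenever $d(r,t)>0$, put $f_r=(\gamma(t)-\gamma(r))/d(r,t)$. Let $r\le s$ be relevant, and take $\sigma$ as in 1). The first inequality in \eqref{eq:low} gives $d(\sigma,r)<d(r,t)/(12n)$. So $f_\sigma$ is defined, and $|f_\sigma-f_r|\le2/(12n)$. The second gives
\[
d(\sigma,t)-d(s,t)\,f_\sigma\cdot f_s=f_\sigma\cdot(\gamma(s)-\gamma(\sigma))\le d(\sigma,t)+E(s,t),
\]
so $f_\sigma\cdot f_s\ge-1/(12n)$. Hence $f_r\cdot f_s\ge-1/(4n)$, and Lemma \ref{lem:cone} applies to the relevant directions.

3) \emph{Running maxima.} Let $\theta$ be uniform in $B$, and define
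\[
F_\theta(t)=\theta\cdot\gamma(t)+12nE(0,t),\qquad
\mathcal N_t=\Big\{\theta\in B:F_\theta(t)=\max_{r\le t}F_\theta(r)\Big\}.
\]
If $r$ is not relevant, then $F_\theta(t)\ge F_\theta(r)$ for every $\theta\in B$. If $r$ is relevant, the same holds whenever $\theta\cdot f_r\ge0$. By 2), $\PP(\theta\in\mathcal N_t)\ge p_n$ for every $t$.

For almost every $t$, the derivative $F_\theta'(t)$ equals $\theta\cdot\dot\gamma(t)$ plus a term independent of $\theta$, and it is nonnegative on $\mathcal N_t$. The density of $\theta\cdot\dot\gamma(t)$ is at most $n/2$, because $B$ contains the double cone over a central section. Hence $\PP(0\le F_\theta'(t)\le p_n/n)\le p_n/2$, and
\[
\EE\big[F_\theta'(t)\,1_{\mathcal N_t}(\theta)\big]\ge\frac{p_n^2}{2n}.
\]
For fixed $\theta$, the running maximum of $F_\theta$ is Lipschitz and nondecreasing. Its derivative is $F_\theta'(t)$ at almost every $t$ with $\theta\in\mathcal N_t$. Fubini's theorem and \eqref{eq:radius} give
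\[
\frac{p_n^2}{2n}\,\ell\le\EE\Big[\max_tF_\theta(t)-F_\theta(0)\Big]\le d(0,\ell)+(12n+3)E(0,\ell).\qedhere
\]
\end{proof}

For the matching example we use a screw line in the sense of \cite{vns}, with widely separated frequencies. Durand-Cartagena and Lemenant \cite{dcl} showed that sufficiently smooth, strongly self-contracted curves are gradient trajectories of convex functions. We give a direct construction for the curve that we need.

\begin{theorem}\label{thm:convex}
There is an absolute constant $C$ such that the following hold for every $n\ge2$.
\begin{enumerate}
\item For every $g\in\cG_n$ and every $k>0$, we have $\lambda_k/\Lambda_k\ge C^{-n}$. In particular, $\eta(g)\ge C^{-n}$.
\item There is a smooth, strongly convex $g\in\cG_n$ for which $\cC$ is the open unit ball and
\[
\eta(g)\le4\cdot2^{-\lfloor(n-1)/2\rfloor}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let a loop have average $r$ in \eqref{eq:rho}. Then $\int|\dot\gamma-\nu|^2ds=2\ell(1-r)$. Lemma \ref{lem:length} and the Cauchy--Schwarz inequality give $1\le C_1^n\sqrt{2(1-r)}$. Thus $\eta(g)\ge1-\rho(g)\ge C_1^{-2n}/2$. By \eqref{eq:allk}, $\lambda_k/\Lambda_k\ge C_1^{-2n}/4$.

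2) Put $m=\lfloor(n-1)/2\rfloor$ and $\ell=2^m$. If $m=0$, take $g=|x|^2$. Otherwise we construct a curve, then a convex function, and then a loop.

\emph{The curve.} Put $\beta_j=\sqrt3\cdot2^{j-1}$ and $\operatorname{sinc}z=(\sin z)/z$. We choose positive multiples $\omega_1,\dots,\omega_m$ of $2\pi$ so that each function
\[
H_j(h)=1+\sum_{i=1}^j\beta_i^2\operatorname{sinc}(\omega_ih)
\]
is positive on $[0,1]$. Suppose that $H_{j-1}$ is positive. Since $H_{j-1}(0)=4^{j-1}>\beta_j^2/\pi$, we have $H_{j-1}>\beta_j^2/\pi$ on some interval $[0,h_0]$ with $h_0>0$. As $\operatorname{sinc}\ge-1/\pi$, the function $H_j$ is positive there for every $\omega_j$. It is positive on $[h_0,1]$ once $\beta_j^2/(\omega_jh_0)<\min H_{j-1}$.

In $\R\times\mathbb C^m\subseteq\R^n$, define
\[
\gamma(s)=\Big(\frac s\ell,\ \frac{\beta_1}{\omega_1}e^{\mathrm i\omega_1s/\ell},\ \dots,\ \frac{\beta_m}{\omega_m}e^{\mathrm i\omega_ms/\ell}\Big),\qquad0\le s\le\ell .
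\]
This curve has unit speed, since $1+\sum_j\beta_j^2=\ell^2$, and its endpoints are at distance $1$. A direct computation gives
\[
\dot\gamma(t)\cdot(\gamma(t)-\gamma(s))=\chi(t-s),\qquad\chi(h)=\ell^{-2}h\,H_m(h/\ell).
\]
The function $\chi$ is odd, $\chi(h)=h+O(h^3)$, and $0<\chi(h)\le h$ on $(0,\ell]$.

\emph{The convex function.} For large $N$,
\begin{equation}\label{eq:N}
1-N\chi(h)<e^{-Nh}\qquad(0<|h|\le\ell).
\end{equation}
For $h<0$, this follows from $1+N|h|<e^{N|h|}$. For $0<h\le2/N$, use $\chi(h)=h+O(h^3)$ and the inequality $e^{-z}\ge1-z+z^2/6$ on $[0,2]$. For $h\ge2/N$, the left side is nonpositive, because $\chi(h)\ge\min(h/2,\chi_0)$ on $(0,\ell]$ for some $\chi_0>0$. Now put
\[
G(x)=\max_{0\le t\le\ell}e^{Nt}\big[1+N\dot\gamma(t)\cdot(x-\gamma(t))\big].
\]
This function is convex and Lipschitz. By \eqref{eq:N}, at $x=\gamma(s)$ the maximum is attained only at $t=s$. So $G$ is positive and differentiable at $\gamma(s)$, with gradient $Ne^{Ns}\dot\gamma(s)$.

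Fix $R>\max|\gamma|$. The convex function $\max(G,|x|^2-R^2)$ equals $G$ near the curve and equals $|x|^2-R^2$ far from the origin. Convolve it with a radial mollifier of radius $\varepsilon$, add $\varepsilon|x|^2$, and call the result $G_\varepsilon$. This function is smooth and strongly convex, and its high sublevel sets are balls centered at the origin. By upper semicontinuity of the subdifferential and compactness, $\nabla G_\varepsilon\to\nabla G$ uniformly on the curve as $\varepsilon\to0$.

\emph{The loop.} For small $\varepsilon$, the curve avoids the minimizer of $G_\varepsilon$, and the integral of the normalized gradient along it is $\ell-o(1)$. Close the curve by a path of length at most $1+\varepsilon$ that also avoids the minimizer. Choose an open sublevel ball that contains the loop. A dilation of space and an increasing affine change of values turn $G_\varepsilon$ into a function $g\in\cG_n$ for which this ball becomes $\cC=\{|x|<1\}$. Neither operation changes the average in \eqref{eq:rho}. Hence
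\[
\rho(g)\ge\frac{\ell-1}{\ell+1}-o(1),\qquad\eta(g)\le\frac{4\ell}{(\ell+1)^2}+o(1).
\]
The last expression is less than $4/\ell$ for small $\varepsilon$.
\end{proof}

\section{Examples}
\label{sec:ex}

We illustrate the results in three scenarios, each of which can be checked by hand.

\begin{enumerate}
\item \emph{A finite deadline.} Let $g=x_1^2+4x_2^2$, $x_0=0$, $k=10$ and $T=1$. For every admissible pair $(a,b)$, the failure probability allowed by \cite[Theorem 2]{xue} is at least $\min\{1,\,1/((a-b)T)\}$. For $a>0$ this uses $1-e^{-aT}\le aT$. Letting $x\to(1,0)$ in the condition $\cL_{g,u}\ge ag-b$ gives $a-b\le50$. That theorem therefore certifies at most $0.98$. Inequality \eqref{eq:finite} certifies $1-e^{-55}$ for the greedy controller.

\item \emph{The worst loop in space.} For $n=3$, we have $(c_1,c_2,c_3)=(3/8,1/2,1)$. Up to scaling and translation along $e_1$, the loop in Theorem \ref{thm:quad} is the triangle with vertices $(0,0,0)$, $(6,0,0)$ and $(3,4,0)$, with its last edge slightly lifted. As $R\to\infty$, the greedy direction on the three edges tends to $e_1$, $e_2$ and $e_3$. The circulation tends to $6+4+0=10$, and the perimeter is $16$. This gives $1-(5/8)^2=39/64=\eta_3$. The next two values are $\eta_4\approx0.517$ and $\eta_5\approx0.450$.

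\item \emph{Two descriptions of one set.} Let $\cC$ be the open unit ball. With $g=|x|^2$, the field $\nu$ is the gradient of $|x|$, so $\eta(g)=1$. With the function of Theorem \ref{thm:convex} and $n=21$, the efficiency is at most $1/256$. The system, the set and the optimal exit probability are the same in both cases.
\end{enumerate}

\section{Conclusion}
\label{sec:con}

We compared the online safe exit controller of \cite{xue} with the best nonanticipative controller, for an integrator with isotropic noise and a Euclidean input bound. In the small-noise limit, the worst-case fraction of the optimal exit rate that it retains is exactly $\eta_n\sim4/n$ for quadratic $g$. It is $e^{-\Theta(n)}$ for $C^2$ convex $g$ with a unique minimizer. Normalizing $\nabla g$ creates circulation, and the noise can use this circulation to keep the state inside the set.

Two constants remain undetermined: the base of the exponential for convex functions, and the exact worst-case ratio over all noise levels for quadratic functions. Problem I of \cite{xue}, in which part of the boundary is unsafe, and underactuated systems are not covered by our results.

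\begin{thebibliography}{99}
\small
\bibitem{xue} B. Xue. Safe exit controllers synthesis for continuous-time stochastic systems. arXiv:2310.05088, 2023.
\bibitem{prajna} S. Prajna, A. Jadbabaie, and G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Trans. Automat. Control}, 52, 2007.
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{wang} C. Wang, Y. Meng, S. L. Smith, and J. Liu. Safety-critical control of stochastic systems using stochastic control barrier functions. In \emph{IEEE Conf. Decision and Control}, 2021.
\bibitem{freeman} R. A. Freeman and P. V. Kokotovi\'c. Inverse optimality in robust stabilization. \emph{SIAM J. Control Optim.}, 34, 1996.
\bibitem{framework} B. Xue. A new framework for bounding reachability probabilities of continuous-time stochastic systems. arXiv:2312.15843, 2023.
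\bibitem{refined} B. Xue et al. Refined barrier conditions for finite-time safety and reach-avoid guarantees in stochastic systems. arXiv:2509.18518, 2025.
\bibitem{converse1} B. Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981, 2026.
\bibitem{converse2} B. Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888, 2026.
\bibitem{hnr} F. Hamel, N. Nadirashvili, and E. Russ. A Faber--Krahn inequality with drift. arXiv:math/0607585, 2006.
\bibitem{ab} A. Arapostathis and V. S. Borkar. A variational characterization of the optimal exit rate for controlled diffusions. arXiv:2002.05348, 2020.
\bibitem{wentzell} A. D. Wentzell. On the asymptotic behavior of the first eigenvalue of a second-order differential operator with small parameter in higher derivatives. \emph{Theory Probab. Appl.}, 20, 1976.
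\bibitem{mp} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38, 1991.
\bibitem{dddl} A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25, 2015.
\bibitem{ddd} A. Daniilidis, R. Deville, and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. \emph{J. Optim. Theory Appl.}, 182, 2019.
\bibitem{gbr} C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{veret} A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.}, 39, 1981.
\bibitem{bnv} H. Berestycki, L. Nirenberg, and S. R. S. Varadhan. The principal eigenvalue and maximum principle for second-order elliptic operators in general domains. \emph{Comm. Pure Appl. Math.}, 47, 1994.
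\bibitem{krylov} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{cipp} G. Contreras, R. Iturriaga, G. P. Paternain, and M. Paternain. Lagrangian graphs, minimizing measures and Ma\~n\'e's critical values. \emph{Geom. Funct. Anal.}, 8, 1998.
\bibitem{agmon} S. Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.
\bibitem{milmanpajor} V. D. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. \emph{Adv. Math.}, 152, 2000.
\bibitem{bm} J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Invent. Math.}, 88, 1987.
\bibitem{vns} J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.}, 50, 1941.
\bibitem{dcl} E. Durand-Cartagena and A. Lemenant. Self-contracted curves are gradient flows of convex functions. \emph{Proc. Amer. Math. Soc.}, 147, 2019.
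\end{thebibliography}

\end{document}
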